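# 2D Attention Is Complete for Efficient Sequence Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient alternatives to attention are usually compared one task at a time. We show that one of them, the causal softmax transformer with 2-dimensional heads, can express whatever any parallelizable model can, at the same cost up to polylogarithmic factors. First, suppose that some algorithm maintains a function of the context and absorbs any $m$ new tokens with $\widetilde O(mw)$ operations in polylogarithmic parallel time. We prove that a 2D transformer with $\widetilde O(w)$ nonzero weights and polylogarithmic depth computes the same function at every position, with no chain of thought and no padding. The converse also holds, so this characterizes 2D transformers at every budget $w$. Second, we show that dimension two is the least possible. One-dimensional heads capture exactly the stacks of prefix scans, and these fail even on a recurrence with a logarithmic number of state bits. Third, as applications, we convert other architectures into 2D transformers and obtain a causal transformer of polylogarithmic size that tracks graph connectivity.

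## 1 Introduction

A language model is run in two ways. It decodes tokens one at a time, and it reads whole chunks, such as prompts and tool outputs, in parallel. Standard attention does both at a cost per token that is linear in the context length $N$, and many architectures have been designed to lower this cost. Tzamos, Zheng and Jacob (2026) asked whether the savings must be paid for in expressivity. They showed that a softmax head of dimension two needs only polylogarithmic amortized time per token, and that such heads simulate a word RAM through chain of thought.

Chain of thought settles only part of the question. Imitating another model in this way takes at least $N$ sequential decoding steps on a prompt of length $N$, so parallel reading is lost. It remains to understand the forward pass itself. Could larger heads, a recurrent state, or a mechanism not yet invented do more than 2D attention at the same cost?

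We prove that they cannot, up to polylogarithmic factors: **2D attention is complete for parallelizable sequence models.** We make no assumption about the competing architecture. We ask only for an *engine*, an algorithm that absorbs a chunk of any length in polylogarithmic parallel time using $w$ processors per token. Decoding is the case of a one-token chunk.

**Result 1: 2D transformers are equivalent to engines.** A function of the context has an engine with $\widetilde O(w)$ processors per token if and only if a 2D transformer of size $\widetilde O(w)$ and polylogarithmic depth computes it (Theorem 2.2). This holds at every budget, from the polylogarithmic cost of state-space models to the linear cost of full attention. Depth can be traded for size. An engine with constantly many steps and polylogarithmic $w$ becomes a transformer of constant depth and size $O(N^\varepsilon)$ (Theorem 2.3).

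**Result 2: Two is the least complete dimension.** Small transformers with 1-dimensional heads compute exactly what small stacks of prefix scans compute (Theorem 4.1). There is a recurrence with $O(\log N)$ bits of state for which 1D transformers need size $\widetilde\Omega(\sqrt N)$, while polylogarithmic size suffices in two dimensions (Theorem 4.2). Thus addressable memory helps a parallel model even when the task has almost nothing to remember.

**Application: Parallel algorithms as forward passes.** Result 1 converts other architectures and batch-parallel data structures into causal transformers. For example, a transformer of polylogarithmic size can report the number of connected components after every edge of a stream (§5).

## 2 Completeness of 2D Attention

All objects are families indexed by the maximum length $N$. We write polylog for $(\log N)^{O(1)}$, and $\widetilde O,\widetilde\Omega$ hide such factors. Tokens and outputs are strings of polylog bits. A *sequence function* $F$ assigns an output to every sequence $x_1,\dots,x_i$ with $1\le i\le N$.

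We use the architecture of Tzamos et al. (2026, Definition B.1) with ordinary softmax heads. The residual stream at position $i$ starts with the bits of $x_i$, the features $(1,i,i^2)$, and zeros. Each layer adds the output of causal multi-head attention and then that of a feed-forward block with neurons $a\,\mathrm{ReLU}(b)$. Queries, keys and values have dimension two.

The transformer *computes* $F$ if, at every position $i$ of every input, its linear readout is at least $1$ for the one-bits of $F(x_1,\dots,x_i)$ and at most $-1$ for the zero-bits. Its *size* is the number of nonzero weights plus the number of heads and residual coordinates. Throughout, transformers have polylog depth, dyadic weights of polylog bits, and activations bounded by $2^{\mathrm{polylog}}$.

**Definition 2.1 (Engine).** A $(w,D)$-engine for $F$ is a deterministic parallel RAM program. It has $O(\log N)$-bit words, the usual word operations, and constantly many registers per processor. Reads and writes may be concurrent, and the highest-numbered writer wins. Memory initially holds at most $w$ words of parameters and is zero elsewhere.

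The engine receives the input in chunks. Given the current length and a chunk of $m\ge1$ tokens, it runs $mw$ processors for $D$ steps. It then holds, at a fixed place in memory, the value of $F$ on everything received so far. Only memory persists between chunks. The answer must be correct for every way of cutting the input into chunks.

This abstracts the chunked prefill used in serving systems (Agrawal et al., 2024). An engine may overwrite memory and follow pointers, and its state may depend on the chunking. It need only answer at the end of each chunk.

**Theorem 2.2 (Completeness; proof: §3 and Appendices A–B).** *Let $1\le w\le N^{O(1)}$. A sequence function has an $(\widetilde O(w),\mathrm{polylog})$-engine if and only if it is computed by a 2D transformer of size $\widetilde O(w)$.*

Applying both directions shows that the transformer obtained from an engine can itself be run with $\widetilde O(w)$ operations per token, in the worst case.

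Table 1: Simulations of general computation by transformers.

| | Simulated model | Chain of thought | Causal | Overhead |
|---|---|---|---|---|
| Tzamos et al. (2026); Brösamle (2026) | word RAM | yes | yes | polylog |
| Sanford et al. (2024); Liu et al. (2025) | massively parallel computation | no | no | width $N^\varepsilon$ |
| This work | **any engine** | **no** | **yes** | **polylog** |

If a polynomial loss in $w$ is acceptable, the number of layers can be kept close to the number of engine steps.

**Theorem 2.3 (Few layers; proof: Appendix B.5).** *Let $b\in[2,N]$ be a power of two and let $D$ be polylog. Every function with a $(w,D)$-engine is computed by a 2D transformer with $O(D\log_bN)$ layers and size $(bw)^{O(1)}\,\mathrm{polylog}$.*

## 3 A Common Form for Engines and Transformers

We prove Theorem 2.2 by showing that both models are equivalent to a third.

**Definition 3.1 (Causal table).** A causal table of width $W$ has polylog rows. In each row, each position has $W$ cells of polylog bits. Row $0$ at position $i$ holds $x_i$ and a fixed advice string. For $t\ge1$, cell $(t,i,r)$ is computed from its indices by a fixed sequential program with polylog time and workspace. The program may adaptively read cells $(t',j,r')$ with $t'<t$ and $j\le i$. The table computes $F$ if the first cell of the last row at each position $i$ holds $F(x_1,\dots,x_i)$.

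### 3.1 Engines as Causal Tables

**Theorem 3.2 (Engines and tables; proof: Appendix A).** *A function has an $(\widetilde O(w),\mathrm{polylog})$-engine if and only if it has a causal table of width $\widetilde O(w)$.*

*Proof sketch.* Feeding the engine one token at a time would take $N$ rows. Feeding it the whole prefix afresh at each position would take width $Nw$. Assigning a processor to each position also fails, since the processors must communicate in both directions.

We instead use a *relay*. Each prefix is cut into chunks of geometrically decreasing length, and different prefixes share their long chunks. The work on a chunk is done by the positions that follow it, each group performing one step and passing the result to the next group. For example, position 13 uses the chunks $[1,4]$, $[5,10]$ and $[11,13]$. These are assigned to positions $4$–$7$, $10$–$11$ and $13$. Information moves only forward, and each position helps with only one chunk at each scale. □

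### 3.2 Causal Tables as 2D Transformers

**Theorem 3.3 (Tables and transformers; proof: Appendix B).** *A function has a causal table of width $\widetilde O(w)$ if and only if it is computed by a 2D transformer of size $\widetilde O(w)$.*

*Proof sketch.* A 2D head can read any chosen earlier position, but it exposes only one value per position. Connecting every reading cell to every stored cell would therefore take $w^2$ heads. We store each cell in logarithmically many hashed groups of heads. An expansion property then lets $\widetilde O(w)$ heads serve any $w$ requests.

For the converse, the relay builds a geometric index for each chunk. An attention query consults the logarithmically many indexes that cover its prefix. □

## 4 One-Dimensional Heads

State-space and linear-attention layers are evaluated in parallel by prefix scans. The following class contains them. As in the prefix-scannable models of Yau et al. (2025), the operator need not be associative.

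In a *scan stack*, position $i$ keeps a string, initially $(x_i,i)$. Each of polylog layers does three things:

1. Every position derives an $s$-bit element from its string.
2. A binary operator combines the elements up the tree of dyadic intervals.
3. Position $i$ folds the values of the maximal dyadic intervals in $[1,i]$ and uses the result to update its string.

The output is read from the final string. The stack is *small* if all these maps are Boolean circuits of polylog size. A *1D transformer* is defined as in §2, with heads of dimension one.

**Theorem 4.1 (1D heads are scans; proof: Appendix C.1).** *Every 1D transformer of size $P\le N^{O(1)}$ is equivalent to a scan stack with $s=\widetilde O(P)$. The 1D transformers of polylog size compute exactly the functions computed by small scan stacks.*

**Theorem 4.2 (Separation; proof: Appendix C.2).** *There is a function computed by a recurrence with $O(\log N)$ state bits, and by a 2D transformer of polylog size, for which every scan stack has $s=\widetilde\Omega(\sqrt N)$. Every 1D transformer for it has size $\widetilde\Omega(\sqrt N)$.*

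Yau et al. ask which models have both parallel evaluation and small-state inference. Theorem 4.2 shows that scans do not exhaust this class, even when stacked.

## 5 Turning Parallel Algorithms into Weights

**Corollary 5.1 (Other architectures).** *Consider a causal model of polylog depth, width and precision whose position-wise operations take polylog time. Suppose it mixes positions by polylog-length windows, dyadic scans with polylog-time operators, and latest-exact-match lookups. Then a 2D transformer of polylog size computes the same function. If full attention of any head dimension is also allowed, with sums taken along balanced trees, size $\widetilde O(N)$ suffices.*

*Proof.* Tables can be stacked, so we give one for each kind of layer. A window is read directly. For a scan, store each tree node at its right endpoint, using one row per level. For exact matches, use Lemma A.1 to sort each chunk by key and position, and answer by binary search. For full attention, give each position one cell per head and earlier token, and add these up in $O(\log N)$ rows. Now apply Theorem 3.3. □

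**Corollary 5.2 (One set of weights).** *Fix $N$, $w$, the word and token lengths, and a polylog bound $D$. A single 2D transformer of size $\widetilde O(w)$ simulates every $(w,D)$-engine whose program and parameters are given as a prompt. The number of parameters may exceed $w$, provided the prompt and input together fit in $N$ tokens.*

*Proof.* Apply Theorem 2.2 to the engine that copies the prompt into memory and then interprets it. □

This covers models that use only a few of their parameters for each token.

**Corollary 5.3 (Connectivity).** *A causal 2D transformer of polylog size reads $N$ edges on the vertex set $[N]$ and outputs the number of connected components after each edge.*

*Proof.* We use batch union-find, in the manner of Simsiri et al. (2016). The engine keeps one rooted tree per component, with its size. Given $m$ edges, it finds the roots of their endpoints and relabels them by sorting. It computes the components of the resulting graph with $O(m)$ processors in $O(\log N)$ steps (Shiloach and Vishkin, 1982). In each component it attaches all roots to the root of the largest tree. Sizes and the component count are updated by sorting and prefix sums.

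A vertex gets deeper only when its tree at least doubles in size, so depths stay at most $\log_2N$. This is an $(O(1),\mathrm{polylog})$-engine, and Theorem 2.2 applies. □

## 6 Related Work

**Fast attention.** Polynomial approximation of attention is due to Alman and Song (2023), and its restriction to near-maximal scores to Gupta et al. (2026). Tzamos et al. (2026) obtain polylogarithmic time in the plane by measuring keys from their upper hull. Our index in Appendix B.4 uses their idea, and our reads use their parabolic keys. Huang and Chen (2026) give bit-complexity bounds in every fixed dimension, including a static planar structure. Our converse requires a structure that is also causal, parallel and efficient in the worst case.

**Transformers and machine models.** Tzamos et al. (2026) and Li et al. (2026) simulate word RAMs with chain of thought. Brösamle (2026) proves simulations in both directions for exact-match attention, also with chain of thought. The closest results about the forward pass are those of Sanford et al. (2024) and Liu et al. (2025), who relate unmasked transformers of polynomial width to massively parallel computation. The mask matters: Chen et al. (2024) separate causal from unmasked transformers at small depth. Tzamos et al. note that they have no efficient translation of attention layers into lookups. Theorem 3.3 gives one, with polylogarithmic depth.

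**Techniques.** The relay adapts the logarithmic method (Bentley and Saxe, 1980) and background rebuilding (Overmars and van Leeuwen, 1981b). Those methods need a problem that decomposes over chunks, whereas our chunks carry an arbitrary mutable state. Simulating shared memory by sorting is classical. Replication with expansion follows Upfal and Wigderson (1987) and batch codes (Ishai et al., 2004). Theorem 4.2 uses a pointer-chasing argument in the style of Nisan and Wigderson (1993). Sanford et al. (2024) and Zubić et al. (2026) prove related bounds for multi-layer recurrent models.

## 7 Limitations

Our results concern which weights exist, and do not show that training finds them. The weights depend on $N$, the architecture has no normalization, and the polylogarithmic factors are large. Above polylogarithmic budgets, the size bound relies on sparse weight matrices. The simulation preserves work but not memory, since its cache grows by $\widetilde O(w)$ per token even when the engine's state is small. Engines are deterministic and have worst-case bounds, so algorithms with only amortized guarantees, or with no parallel way to read a chunk, are not covered.

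## A Engines and Causal Tables

### A.1 The Relay

Fix a power of two $b\in[2,N]$. We take $b=2$ everywhere except in Appendix B.5.

For $\ell\ge0$ and $a\ge1$ with $ab^\ell\le N$, the *job* $(\ell,a)$ has level $\ell$ and *end* $ab^\ell$. Its *workers* are the positions $ab^\ell,\dots,(a+1)b^\ell-1$. If $a<2b$, the job is a root and its chunk is $[1,ab^\ell]$. Otherwise its parent is $(\ell+1,\lfloor a/b\rfloor-1)$, and its chunk runs from just after the parent's end to its own end. The definition gives three facts.

- **(R1)** The chunks of a job and its ancestors partition the positions up to the job's end. A chunk of level $\ell$ is nonempty and has fewer than $2b^{\ell+1}$ tokens.
- **(R2)** All workers of the parent precede all workers of the job, because $\lfloor a/b\rfloor b^{\ell+1}\le ab^\ell$.
- **(R3)** A position works for at most one job per level. Job $(0,i)$ has end $i$ and the single worker $i$.

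**Lemma A.1 (Relay).** *Suppose each job of level $\ell$ computes a sequence of $G\le\mathrm{polylog}$ arrays, each with at most $Mb^\ell$ entries. Suppose a fixed program computes each entry from its indices in polylog time, reading only*

- *earlier arrays of the same job,*
- *arrays of the job's ancestors, and*
- *cells of a given causal table at positions up to the job's end.*

*Then the table can be extended by $O(G\log_bN)$ rows of width $O(GM)$, after which position $i$ can read all arrays of job $(0,i)$ and of its ancestors.*

*Proof.* Round $G$ up to a power of two. Add one row for each pair of a level $\ell$ and an array number $s\in[G]$. Order the rows by decreasing level and then by increasing $s$.

If $b^\ell\ge G$, cut the workers of a job into $G$ consecutive slices of equal length. Store array $s$ in slice $s$, in increasing order, with $GM$ entries per position. If $b^\ell<G$, store every array at the first worker. It fits because $Mb^\ell\le GM$. By (R3), no two jobs compete for a cell, and the location of any entry is given by simple arithmetic.

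Every permitted read goes to an earlier row. It also goes to a position no later than the reader. For the job's own arrays this follows from the order of the slices, and for ancestors it follows from (R2). For the given table, it holds because the first worker is the job's end.

The input may stop before some jobs finish. This is harmless, since no cell depends on a later position. Finally, job $(0,i)$ is stored entirely at position $i$, and its ancestors are stored before it. □

### A.2 Proof of Theorem 3.2

**Engine to table.** Take a $(w,D)$-engine and put its parameters in the advice. For a job $J$, let $S_J$ be the memory obtained by feeding the engine the chunks on the path from the root to $J$. By (R1), this is a legal chunking of a prefix. In particular, $S_{(0,i)}$ contains $F(x_1,\dots,x_i)$.

Job $J$ simulates the $D$ steps on its own chunk, starting from its parent's memory, or from the initial memory if it is a root. A job of level $\ell$ has fewer than $4w2^\ell$ processors. For each step it computes an array whose entry $p$ holds the new registers of processor $p$ and the write made by $p$, if any. It then sorts these writes by address and processor number. We pad to a power of two and use Batcher's (1968) sorting network, with one array for each of its $O(\log^2N)$ layers. Call the result the *log* of the step.

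To compute an entry for a step, read the processor's previous registers and execute one instruction. Tokens of the chunk are read directly from row $0$. To read a memory address, search the earlier logs of $J$ and its ancestors from newest to oldest. There are $O(D\log N)$ logs, and each takes one binary search. In the first log that contains the address, take the write with the highest processor number. If no log contains it, return the initial content.

By induction over the steps along the path to $J$, every such read returns what the engine would read. Jobs with a common parent do not interfere, since logs are never modified.

Lemma A.1 applies with $M=O(w)$ and $G=O(D\log^2N)$. In one more row, position $i$ reads the answer from $S_{(0,i)}$ by the same search.

**Table to engine.** The engine keeps the table in an array of polynomial size, with the advice as its parameters. Given $m$ tokens, it fills in the $m$ new positions one row at a time, with one processor per cell. Every cell it reads is already present. For a table of width $W$, this takes $\widetilde O(mW)$ processors and polylog steps. □

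## B Causal Tables and 2D Transformers

### B.1 Circuits and Ports

On bits, $a\,\mathrm{ReLU}(b)$ is AND and $1-a$ is NOT. Writing each gate to a fresh residual coordinate therefore implements a Boolean circuit at every position, with constant-factor overhead in size and depth. For integers $z$ and $c$,

$$\mathbf 1[z\ge c]=\mathrm{ReLU}(z-c+1)-\mathrm{ReLU}(z-c).\tag{1}$$

Repeated comparison and subtraction give the binary digits of $i$ in $O(\log N)$ layers.

Put $\gamma=\lceil\ln(4N)\rceil$. Suppose a head has Boolean values and one score exceeds all others by at least $\gamma$. The other positions have total weight at most $Ne^{-\gamma}\le1/4$. The output $z$ is thus within $1/4$ of the selected bit, which is recovered exactly as

$$\mathrm{ReLU}(2z-\tfrac12)-\mathrm{ReLU}(2z-\tfrac32).\tag{2}$$

With key $(2j,-j^2)$ and query $\gamma(p,1)$, the score is $\gamma(p^2-(j-p)^2)$. Hence position $i$ can select any position $p\le i$ in this way. We call a group of polylog such heads a *port*. Through a port, every position offers one packet of polylog bits and reads the packet of one position of its choice, at or before itself.

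### B.2 Many Reads at Once

We use two standard circuits, both of size $\widetilde O(u)$ and polylog depth for $u\le N^{O(1)}$.

The first is a *join*. Given $\widetilde O(u)$ labeled records and $\widetilde O(u)$ labels, it hands each label a matching record if there is one. It sorts records and labels together, copies a record along each run by a prefix scan, and sorts back.

The second evaluates a polynomial of degree less than $u$ at $u$ points of a field $\mathbb F_{2^f}$, where $f=O(\log N)$. It is the remainder tree of Borodin and Moenck (1974), with Newton iteration for division and the multiplication circuits of Cantor and Kaltofen (1991).

**Lemma B.1 (Gather).** *Suppose every position $i$ holds $u$ items of polylog bits and $u$ requests $(j,r)$, each asking for item $r$ of a position $j\le i$. A 2D transformer block of size $\widetilde O(u)$ and polylog depth serves all requests exactly, whatever they are.*

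*Proof.* Let $B\in[16u,32u)$ be a power of two, and let $c=\lceil\log_2(Nu)\rceil+2$. We first find functions $h_1,\dots,h_c:[N]\times[u]\to[B]$ with two properties.

- **(H1)** For all $g$ and $j$, only $O(\log N)$ of the pairs $(j,r)$ share any value of $h_g$.
- **(H2)** For every nonempty set $S$ of at most $u$ pairs, some $g$ has $|h_g(S)|>|S|/2$.

Embed the pairs in $\mathbb F_{2^f}$, where $2^f\ge\max(Nu,B)$. Choose the $h_g$ independently as random polynomials of degree less than $u$, truncated to $\log_2B$ bits. Each has uniform, $u$-wise independent values.

The probability that some $h_g$ sends $t$ items of one position to the same value is at most

$$cNB\binom utB^{-t}\le cNB\,16^{-t}.$$

This is below $1/2$ for some $t=O(\log N)$.

For (H2), fix $S$ of size $s$ and reveal its values under $h_g$ one at a time. Each repeats an earlier value with conditional probability at most $1/16$. The event $|h_g(S)|\le s/2$ requires at least $s/2$ repeats, so it has probability at most $2^s16^{-s/2}=2^{-s}$. Therefore (H2) fails with probability at most $\sum_{s\ge1}(Nu)^s2^{-cs}\le1/3$. Some choice has both properties, and we fix its coefficients in the weights.

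A *round* with $h_g$ uses $B$ ports. On port $z$, position $j$ offers all of its items with $h_g(j,r)=z$, labeled by $r$. By (H1), this packet has polylog length. The packets are formed by evaluating $h_g$, sorting, and joining on the hash value and the rank within it.

As a reader, a position evaluates $h_g$ on its requests. A join chooses, for each port $z$, one unserved request with hash $z$, if there is one. The port reads from the requested position, whose packet contains the requested item. Idle ports read the current position. Another join delivers each item to all copies of its request. A round has size $\widetilde O(u)$ and polylog depth.

A *sweep* consists of one round for each $g$. Let $S$ and $S'$ be a position's sets of distinct unserved requests before and after a sweep. If $S'$ is nonempty, choose $g$ for $S'$ by (H2). All of $S'$ was unserved in the round with $h_g$, so that round served more than $|S'|/2$ distinct requests. Hence $|S'|\le\frac23|S|$, and $O(\log N)$ sweeps serve everything. □

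### B.3 From Tables to Transformers

Take a table of width $W$. Position $i$ keeps the bits of all its cells in its residual stream, with the advice supplied by constant weights. It holds $u=\widetilde O(W)$ cells in total.

To compute a row, run the $W$ cell programs in lockstep. One step of one program is a polylog-size circuit on its workspace, followed by at most one read from an earlier row. A single application of Lemma B.1 serves all of these reads. There are polylog rows and polylog steps per row, so the total size is $\widetilde O(W)$ and the depth is polylog.

The readout maps each output bit $z$ to $2z-1$. All weights have $O(\log N)$ bits, and all activations are polynomially bounded. This proves one direction of Theorem 3.3.

### B.4 From Transformers to Tables

**Precision.** Take a transformer of size $P\le N^{O(1)}$. Expand each linear map into products with its nonzero weights and balanced binary sums. The forward pass becomes $\Delta\le\mathrm{polylog}$ parallel substeps, with $O(P)$ operations per position. Each operation is a sum, a product, a ReLU or an attention head. Let $2^\lambda\ge1$ bound all weights and exact intermediate values, where $\lambda$ is polylog.

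Perturb the inputs of a substep, at all positions, by at most $\eta\le1$. An attention score changes by at most $6\cdot2^\lambda\eta$. The softmax vector changes by at most twice that in $\ell_1$, so the head's output changes by at most $\Lambda\eta$, where $\Lambda=13\cdot4^\lambda$. The other operations obey the same bound.

If each substep adds error at most $2^{1-\beta}$, induction bounds every accumulated error by $2^{1-\beta}\Lambda^\Delta$, provided this is at most $1$. Choose a polylog integer $\beta\ge\max(2,\lambda+1,\log_2N)$ that makes it less than $1/2$. The signs of the readout are then preserved.

We may therefore round every activation to a multiple of $2^{-\beta}$, of magnitude at most $2^\beta$. It remains to evaluate attention on such numbers to within $2^{-\beta}$.

**Truncation.** Write the keys as $k_j=(\xi_j,\zeta_j)$ and the query as $q=(q_1,q_2)$. Let $\mu=\max_{j\le i}\langle q,k_j\rangle$, and call $\mu-\langle q,k_j\rangle$ the *gap* of $j$. Put $\rho=3\beta$ and $K=32\rho$. The *moments* of a set $S$ of positions are

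$$\sum_{j\in S}\xi_j^{\,r}\zeta_j^{\,s}\,(1,v_j),\qquad r+s\le K.$$

Together they take polylog bits.

**Lemma B.2 (Truncation).** *Suppose $S\subseteq[1,i]$ contains every position of gap at most $\rho$ and none of gap above $4\rho$. From $q$, $\mu$ and the moments of $S$, the attention output can be computed to within $2^{-\beta}$ in polylog time.*

*Proof.* Give position $j$ the weight $e^{\langle q,k_j\rangle-\mu}$. Replace this weight by zero outside $S$, and by the degree-$K$ Taylor polynomial of the exponential on $S$. The error is at most $e^{-\rho}$ outside $S$. On $S$ it is at most

$$\frac{(4\rho)^{K+1}}{(K+1)!}\le\left(\frac{4e\rho}{K+1}\right)^{K+1}\le e^{-\rho}.$$

The true denominator is at least $1$ and changes by at most $Ne^{-\rho}\le1/2$. Values are bounded by $2^\beta$, so each coordinate of the ratio changes by at most $4N2^\beta e^{-\rho}\le2^{-\beta}$.

On $S$, the new weight is a polynomial of degree at most $K$ in $(\xi_j,\zeta_j)$. The new numerator and denominator are thus linear combinations of the moments. Exact rational arithmetic evaluates them on numbers of polylog bits. □

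**The index of a chunk.** We treat $q_2\ge0$ and keep a mirrored copy for the other sign. Sort the chunk's keys by $\xi_j$. Let $h$ be the concave function whose graph is their upper hull, and let $\delta_j=h(\xi_j)-\zeta_j\ge0$. Define

$$\Theta=\{\rho2^t:t\in\mathbb Z,\ |t|\le\beta\}\cup\{\infty\}.$$

The index stores the hull and the numbers $h(\xi_j)$. For each $\theta\in\Theta$, it also stores prefix sums, in sorted order, of the moments of the keys with $\delta_j\le\theta$.

For a chunk of $m$ keys, the index is built by polylog arrays of $\widetilde O(m)$ entries, as Lemma A.1 requires:

1. Sort with Batcher's network. For the hull computation only, keep the highest key at each $\xi$ and compact the list by prefix sums.
2. Merge neighboring hulls in pairs, with one array for each level of merging. An entry finds the common tangent of the two hulls by binary search (Overmars and van Leeuwen, 1981a) and copies the appropriate vertex.
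3. Find each $h(\xi_j)$ by binary search on the hull.
4. Compute the prefix sums of the moments by doubling.

**A query.** By (R1), the chunks of job $(0,i)$ and its ancestors partition $[1,i]$. A binary search on each of their hulls gives $\mu$. If $q_2=0$, set $\theta=\infty$. Otherwise $2^{-\beta}\le q_2\le2^\beta$, and we choose $\theta\in\Theta$ with $\rho\le\theta q_2<2\rho$.

Within one chunk, put $g(\xi)=q_1\xi+q_2h(\xi)$. The gap of $j$ equals

$$\bigl(\mu-g(\xi_j)\bigr)+q_2\delta_j.$$

Both terms are nonnegative, the first because $(\xi_j,h(\xi_j))$ is a convex combination of keys. Retain $j$ when $\mu-g(\xi_j)\le\rho$ and $\delta_j\le\theta$. Retained keys have gap at most $3\rho$, and discarded keys have gap above $\rho$.

Since $g$ is concave, the first condition selects an interval of the sorted list, possibly empty. Binary searches on the two sides of a maximizing hull vertex find this interval. Its retained moments are a difference of two stored prefix sums. Adding over the $O(\log N)$ chunks and applying Lemma B.2 answers the query in polylog time.

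**The table.** Put the description of the network in the advice. Give each arithmetic substep one row of width $O(P)$. For an attention substep, Lemma A.1 with $M=\widetilde O(P)$ builds the indexes of all heads, and one more row answers the queries. The last row takes the signs of the readout. The table has polylog rows and width $\widetilde O(P)$. This completes the proof of Theorem 3.3 and, with Theorem 3.2, of Theorem 2.2. □

### B.5 Proof of Theorem 2.3

Use the layout of Lemma A.1 with base $b$ and $M=2bw$. Each engine step gets one array of registers and writes, as in Appendix A.2, but we omit the sorting. There are $O(D\log_bN)$ rows of width $O(bwD)$. We compute each row with constantly many layers of size $(bw)^{O(1)}\mathrm{polylog}$.

Equation (1) implements threshold gates. The word operations, including multiplication and division, have threshold circuits of constant depth and polynomial size (Hesse et al., 2002). The base-$b$ digits of $i$ can be extracted one at a time, with $b$ comparisons each. In $O(\log_bN)$ initial layers, every position therefore obtains its binary index, its jobs and their ancestors.

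A processor's previous registers lie in the preceding row, in a cell with the same index, so one port fetches them. Another port fetches tokens. It remains to read memory.

Fix an earlier row and a cell index. Let $\kappa_j$ be a positive integer encoding the job and address of the write stored in that cell at position $j$, or $0$ if there is no write. A neuron computes $\kappa_j^2$. For a requested code $\kappa$, use the key $(4N\kappa_j,\ j-2N\kappa_j^2)$ and the query $\gamma(\kappa,1)$. The score is

$$\gamma\bigl(2N\kappa^2-2N(\kappa-\kappa_j)^2+j\bigr).$$

These scores are distinct multiples of $\gamma$. With (2), a group of such heads returns the cell at the latest position with $\kappa_j=\kappa$, if one exists. Comparing the returned code with $\kappa$ detects a miss.

Each processor makes this lookup for every earlier row and every cell index. Its code $\kappa$ names the desired address and the job at that row's level, among its own job and that job's ancestors. Levels with no such job are ignored. As in Lemma A.1, all relevant writes lie at positions no later than the reader.

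Processor numbers increase with position within an array, so the winning write is among the results. A constant-depth circuit selects the match with the latest row and then the highest processor number. If there is no match, it returns the initial content. The final answer is read in the same way. □

## C One-Dimensional Heads: Proofs

### C.1 Proof of Theorem 4.1

**Heads to scans.** Use the rounded evaluation of Appendix B.4. The *summary* of a set of scalar keys and their values contains the largest key and the moments of the whole set. For each finite $\theta\in\Theta$, divide the line into cells $[t\theta,(t+1)\theta)$. The summary also contains the moments of the cell holding the largest key and of the cell just below it. A mirrored copy handles negative queries.

A summary has polylog bits. The summary of a disjoint union is computed exactly from those of its parts. Indeed, if a part has keys in either of the two relevant cells of the union, that cell is one of the part's own two.

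For $q>0$, choose $\theta$ with $\rho\le\theta q<2\rho$. Keys in the two stored cells have gap at most $4\rho$, and all other keys have gap above $\rho$. Lemma B.2 gives the output. For $q=0$, use the moments of the whole set.

Each attention layer is thus one scan, whose elements list the summaries of its heads in $\widetilde O(P)$ bits. If $P$ is polylog, all the maps have polylog-size circuits.

**Scans to heads.** Position-wise circuits are implemented as in Appendix B.1. Store the value of each dyadic interval at its right endpoint. For level $\ell$, use heads with query $1$ and with key $\gamma j$ if $j$ is an odd multiple of $2^\ell$, and $0$ otherwise. With (2), they read the latest odd multiple of $2^\ell$.

If $2^{\ell+1}$ divides $i$, that position is $i-2^\ell$. It holds the left child needed to build the next level. If bit $\ell$ of $i$ is set, that position ends the interval of length $2^\ell$ in the dyadic decomposition of $[1,i]$. So $O(\log N)$ rounds of such reads build the tree and supply every value needed for the fold. □

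### C.2 Proof of Theorem 4.2

**The function.** Let $n$ be the largest power of two with $n^2\le N$, and let tokens lie in $[n]$. Position $i=(p-1)n+z$, with $z\in[n]$, points to the later position $pn+x_i$. Follow these pointers from position $1$. Let $F$ be the first position on this path that lies beyond the current input.

The value of $F$ itself serves as the state of a recurrence: it changes only when the input reaches the position it names. An engine handles a chunk by $O(\log N)$ rounds of pointer doubling, with one processor per token. Theorem 2.2 gives a 2D transformer of polylog size.

**The lower bound.** Cut the first $n^2$ tokens into $n$ blocks, so that block $p$ lists a function $f_p:[n]\to[n]$. With $z_0=1$ and $z_p=f_p(z_{p-1})$, the output at position $n^2$ is $n^2+z_n$.

A scan stack with $L$ layers gives a protocol among the blocks. In each round, every block announces the $s$-bit value of its dyadic interval. This depends only on its own function and the announcements of earlier rounds. In one more round, the last block announces $z_n$. For large $N$ we have $L+1\le n-1$, and we pad with silent rounds to exactly $n-1$. Suppose that $Ls+\log_2n\le n/2$, so no block sends more than $n/2$ bits.

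Call $z$ *free* for a set $A$ of functions if $f(z)$ takes more than $n/2$ values as $f$ ranges over $A$. If $t$ points are not free, then $|A|\le2^{-t}n^n$. A set of density at least $2^{-n/2}$ therefore has at most $n/2$ points that are not free.

For $t=0,\dots,n-1$, we fix $f_1,\dots,f_t$ and restrict each later $f_p$ to a set $A_p$, maintaining three properties:

1. The first $t$ rounds are identical on all remaining inputs.
2. If block $p>t$ has sent $\sigma$ bits, then $A_p$ has density at least $2^{-\sigma}$.
3. The point $z_t$ is free for $A_{t+1}$.

They hold for $t=0$ with no restrictions. Suppose they hold for some $t\le n-2$. The next announcement of each block is then determined by its own function. For every $p\ge t+2$, restrict $A_p$ to the functions giving the most common announcement. At most $n/2$ points are now not free for $A_{t+2}$, while $f_{t+1}(z_t)$ takes more than $n/2$ values. We can therefore fix $f_{t+1}\in A_{t+1}$ so that $z_{t+1}$ is free for $A_{t+2}$. The three properties hold for $t+1$.

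At $t=n-1$, the announced answer is the same on all remaining inputs, but $z_n=f_n(z_{n-1})$ takes more than one value. This contradiction shows that $Ls+\log_2n>n/2$, so $s=\widetilde\Omega(\sqrt N)$. Theorem 4.1 transfers the bound to 1D transformers. □
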